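# Model Transferability under Small Budgets: Quadratic for Euclidean Costs, Linear for All Other Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

When decision subjects can change their features only slightly, how much accuracy is lost by ignoring their response? We study this question in the strategic response model of Chen, Tang, Zhang and Liu. Each agent moves to a nearest accepted point within a budget $B$, and the label follows the new features. We compare the Bayes classifier of a smooth source distribution with the best of all classifiers, each evaluated on the distribution it induces. The gap is $O(B^2)$ for every source if and only if the cost norm is Euclidean. For every other norm it can be of order $B$, because small rejected holes in the acceptance region make the population drift toward higher qualification. We identify the first-order coefficient for every norm. Up to a factor independent of the dimension, it equals an explicit measure of how nonlinear the norm's duality map is. For Euclidean costs we identify the second-order coefficient and compute it in the plane, where the optimal local patterns are solid regions, stripes and lattices of points.

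## 1. Introduction

A published decision rule changes the population that it classifies. Chen et al. (2023) therefore judge a classifier $h$ by its error on the distribution $\mathcal D(h)$ that it induces:

$$\text{Induced risk:}\qquad \mathrm{Err}_{\mathcal D(h)}(h):=\mathbb P_{\mathcal D(h)}(h(X)\ne Y).$$

One of their main quantities is the suboptimality of the classifier $h_S^*$ that is optimal on the source distribution $\mathcal D_S$. Their strategic response model has a cost $\|x-x'\|$ and a budget $B$. The response is a covariate shift, so an agent's qualification changes with its features. In this model we write

$$\mathrm{Diff}(B):=\mathrm{Err}_{\mathcal D(h_S^*)}(h_S^*)-\inf_h\mathrm{Err}_{\mathcal D(h)}(h).$$

We ask how $\mathrm{Diff}(B)$ scales with $B$ when the infimum is over all classifiers. A natural guess is $B^2$: a fraction $O(B)$ of the agents is near the decision boundary, and each changes its qualification probability by $O(B)$.

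The guess overlooks classifiers that make agents move far from that boundary. Suppose that qualification increases with $x_1$, that $x_2$ is irrelevant, and that the cost is the $\ell_1$ norm. Inside the acceptance region, reject a translate of the open triangle with vertices $(0,0)$ and $(3B,\pm 3B/2)$. Every agent in the triangle can afford to leave it, so no final decision changes. Table 1 shows how they leave.

| Exit side | Share of agents | Cheapest move | Mean change in $x_1$ |
|---|---|---|---|
| Right | 1/3 | raise $x_1$ | $+B/3$ |
| Upper | 1/3 | raise $x_2$ | $0$ |
| Lower | 1/3 | lower $x_2$ | $0$ |

*Table 1. Under the $\ell_1$ cost, a triangular hole raises the mean of $x_1$ among its agents by $B/9$, if the density is locally uniform.*

Covering a constant fraction of the acceptance region with such holes lowers the induced risk by order $B$. Under the $\ell_2$ cost, agents who leave through the slanted sides lower $x_1$, and the three contributions cancel exactly. We show that this cancellation characterizes Euclidean norms.

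### 1.1 Our Contributions

- **Cost norm ⇒ first-order gap.** What is the limit of $\mathrm{Diff}(B)/B$? It is given by an optimization over periodic patterns (Theorem 3.2). A finite-dimensional convex problem determines it within a factor of 120, for every norm and dimension (Theorems 3.3 and 3.4).
- **Linear or quadratic.** When is the natural guess correct? For each source and norm, the gap is either $\Theta(B)$ or $O(B^2)$, and we give the exact criterion. The second case holds for all sources precisely when the norm is Euclidean (Theorem 4.2).
- **Euclidean cost ⇒ second-order gap.** What remains after the cancellation? We find the limit of $\mathrm{Diff}(B)/B^2$ (Theorem 5.2) and solve the associated pattern problem in the plane (Theorem 5.3).

### 1.2 Related Work

**Transferability and improvement.** Chen et al. (2023, Proposition 4.7) prove a bound of order $\sqrt B$ for thresholds on a uniform one-dimensional feature, under a randomized variant of the best response. Their argument uses the variance of the importance weights. We study the exact best response, whose induced distribution generally has no such weights.

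The best response model goes back to Hardt et al. (2016). Haghtalab et al. (2020) maximize the gain in qualification over linear and threshold mechanisms with $\ell_2$ costs, and suggest studying other costs. Shrivastava et al. (2026) show that a shifted Bayes classifier is optimal among linear classifiers in a single-index model. Trachtenberg and Rosenfeld (2025) study nonlinear classifiers when labels stay fixed. The use of many targets to make many agents improve appears in Ahmadi et al. (2023), for agents who move upward on a line. To our knowledge, neither the small-budget asymptotics over all classifiers nor their dependence on the norm has been studied before.

**Geometry.** Our measure of nonlinearity is a directional variant of the skewness of Fitzpatrick and Reznick (1983), which vanishes exactly for inner product spaces. The reduction to periodic patterns follows the usual plan of homogenization (Braides and Defranceschi, 1998). In the plane we use the signed decomposition of Delaunay triangles from Edelsbrunner et al. (2014). Their formula already yields the upper bound in Theorem 5.3 for multiples of the identity, and we extend it to all quadratic forms. Bucur et al. (2026) use Delaunay triangles for other functionals under an inradius constraint.

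## 2. Notation and Formulation

*Proofs are collected in the Appendix.*

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. It is *Euclidean* if it comes from an inner product. Under $\mathcal D_S$, the feature $X$ has density $\rho$, and $\eta(x):=\mathbb P(Y=+1\mid X=x)$. Let $\Omega:=\{\eta>1/2\}$, and let $\mathrm{Err}^*$ be the Bayes risk of $\mathcal D_S$. We make two assumptions throughout.

**Assumption 2.1 (Smoothness).** The density $\rho$ is $C^1$ with integrable gradient. The function $\eta$ is $C^2$, and for some $L,K>0$ we have $\|\nabla\eta\|_*\le L$ and $|w^\top\nabla^2\eta\,w|\le K\|w\|^2$ everywhere.

**Assumption 2.2 (Margin).** $\mathbb P(|\eta(X)-1/2|\le t)\le C_0t$ for all $t>0$.

Gaussian features with a nonconstant logistic $\eta$ satisfy both.

A classifier $h$ is given by a closed acceptance set $A$. Put $r(x):=\mathrm{dist}(x,A)$ and $A^B:=\{r\le B\}$. A *response* is a measurable map $\Delta$ that sends each point of $A^B$ to a nearest point of $A$ and fixes all other points. Its displacement is $v(x):=\Delta(x)-x$. Under $\mathcal D(h)$, the feature is $\Delta(X)$ and the label is positive with probability $\eta(\Delta(X))$.

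We fix an arbitrary tie-breaking rule, meaning a choice of response for each $A$ and $B$. Since even null sets can attract agents, we also fix the version of $h_S^*$: it accepts $\{\eta\ge1/2\}$.

### 2.1 Periodic Patterns

A *pattern* is a closed set that is periodic under a full-rank lattice and lies within distance 1 of every point, together with a periodic response for budget 1. Write $\langle\cdot\rangle$ for the mean over a period. For a vector $\xi$ and a symmetric matrix $M$, define

$$\mu(\xi):=\sup_{\text{patterns}}\langle\xi\cdot v\rangle,\qquad \nu(M):=\sup_{\text{patterns}}\langle v^\top Mv\rangle .$$

Thus $\mu(\xi)$ is the largest drift along $\xi$ that can be induced in a uniform population while everyone is eventually accepted. Both quantities are nonnegative, because $\mathbb R^d$ is a pattern.

## 3. General Bounds

The response affects who is accepted and how qualified they are. We measure these effects by

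$$\mathrm{Pen}(h):=\int_{A^B\triangle\Omega}|2\eta-1|\,\rho,\qquad \mathrm{Gain}(h):=\int(\eta\circ\Delta-\eta)\,\rho .$$

The second quantity equals $\mathbb P_{\mathcal D(h)}(Y=+1)-\mathbb P_{\mathcal D_S}(Y=+1)$.

**Proposition 3.1.** *Every classifier satisfies $\mathrm{Err}_{\mathcal D(h)}(h)=\mathrm{Err}^*+\mathrm{Pen}(h)-\mathrm{Gain}(h)$. Let $W(B)$ be the supremum of $\mathrm{Gain}-\mathrm{Pen}$ over all classifiers and all their responses. Under every tie-breaking rule,*

$$\mathrm{Diff}(B)=\mathrm{Gain}(h_S^*)+W(B),\qquad \mathrm{Gain}(h_S^*)=\tfrac12\mathrm{Pen}(h_S^*)\le C_0L^2B^2 .$$

In particular, the gap does not depend on how agents break ties. Its leading term is found by using the best pattern near each point of $\Omega$.

**Theorem 3.2 (Cost norm ⇒ first-order gap).** *For every norm,*

$$\lim_{B\to0}\frac{\mathrm{Diff}(B)}{B}=\int_\Omega\mu(\nabla\eta)\,\rho .$$

### 3.1 Upper Bound

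Let $\Pi:=\{(u,n):\|u\|=\|n\|_*=n\cdot u=1\}$. A pair belongs to $\Pi$ when $u$ is a cheapest direction for crossing a hyperplane with normal $n$. Define

$$\sigma(\xi):=\min_{z\in\mathbb R^d}\ \max_{(u,n)\in\Pi}\ (\xi\cdot u-n\cdot z).$$

Since $\Pi=-\Pi$, this is the error of the best uniform approximation of $\xi\cdot u$ by a linear function of $n$.

**Theorem 3.3.** *For every norm and every $\xi$, we have $\mu(\xi)\le\sigma(\xi)$.*

The reason is that the linear part of the displacement is a derivative of a periodic function, so it averages to zero.

### 3.2 Lower Bound

Conversely, a fixed fraction of the nonlinear part can always be turned into drift.

**Theorem 3.4.** *For every norm in every dimension and every $\xi$, we have $\mu(\xi)\ge\sigma(\xi)/120$.*

The proof extracts a simplex from the optimality conditions for $\sigma$. It then scatters large copies of this simplex at random over a background of stripes. Allowing the copies to overlap keeps the constant independent of $d$.

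### 3.3 How to Use Our Bounds

By the three theorems, the first-order coefficient is within a factor of 120 of $\mathbb E[\sigma(\nabla\eta(X))\mathbf 1\{X\in\Omega\}]$. This expression involves only the source distribution and the norm. For two common costs it is explicit.

**Proposition 3.5.** *Let $d\ge2$, and order the coordinates so that $|\xi_1|\ge\dots\ge|\xi_d|$.*

- *For the $\ell_1$ cost, $\sigma(\xi)=(|\xi_1|+|\xi_2|)/2$.*
- *For the $\ell_\infty$ cost, $\sigma(\xi)=|\xi_1|+\dots+|\xi_{d-1}|$, and $\mu(e_1)\ge1-1/d$.*

The second case shows that the constant 1 in Theorem 3.3 cannot be lowered uniformly in $d$.

## 4. Non-Euclidean Costs

We now determine when the first-order term vanishes. Let $\mathcal E:=\{\xi:\sigma(\xi)=0\}$.

**Proposition 4.1.** *The set $\mathcal E$ is a linear subspace. A vector $\xi$ belongs to it if and only if some $z$ satisfies*

$$\|x+tz\|^2=\|x\|^2+2t\,\xi\cdot x+t^2\|z\|^2\quad\text{for all }x,t. \tag{1}$$

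*We have $\mathcal E=\mathbb R^d$ if and only if the norm is Euclidean. For $\ell_p$ with $p\ne2$ and $d\ge2$, we have $\mathcal E=\{0\}$.*

**Theorem 4.2 (Linear or quadratic).** *If $\nabla\eta(x)\in\mathcal E$ for $\rho$-almost every $x\in\Omega$, then $\mathrm{Diff}(B)=O(B^2)$. Otherwise $\mathrm{Diff}(B)=\Theta(B)$. Consequently, $\mathrm{Diff}(B)=O(B^2)$ for every source if and only if the norm is Euclidean.*

For $\ell_p$ with $p\ne2$ and $d\ge 2$, the gap is therefore linear unless $\nabla\eta$ vanishes $\rho$-almost everywhere on $\Omega$.

This effect requires labels to follow the features. If agents kept their original labels, the induced risk would be $\mathrm{Err}^*+\mathrm{Pen}(h)$. The gap would then be at most $2C_0L^2B^2$ for every norm.

The linear improvement also has a price on the source distribution.

**Proposition 4.3 (Learning tradeoff).** *If $\mathrm{Err}_{\mathcal D(h)}(h)\le\mathrm{Err}^*-\gamma B$ with $\gamma>0$, then*

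$$\mathrm{Err}_{\mathcal D_S}(h)\ge\mathrm{Err}^*+\frac{\gamma^2}{C_0L^2}-LB .$$

So in the linear case, every classifier whose induced risk is within $o(B)$ of the optimum has source excess risk bounded away from zero.

## 5. Euclidean Costs

After a linear change of coordinates, we may take the norm to be $\ell_2$. Define

$$f:=\mathrm{div}(\rho\nabla\eta),\qquad M:=fI+\rho\nabla^2\eta .$$

### 5.1 Upper Bound

**Theorem 5.1.** *For every $B$ and every classifier, $|\mathrm{Gain}(h)|\le\big(\tfrac14\int|f|+\tfrac K2\big)B^2$. Hence*

$$\mathrm{Diff}(B)\le\Big(\tfrac12\int|f|+K\Big)B^2 .$$

Each agent may be able to improve by order $B$, yet no classifier changes the qualification rate by more than order $B^2$.

### 5.2 Exact Asymptotics

**Theorem 5.2 (Euclidean cost ⇒ second-order gap).**

$$\lim_{B\to0}\frac{\mathrm{Diff}(B)}{B^2}=-\int_\Omega f+\frac12\int_\Omega\nu(M).$$

The first term comes from the decision boundary. If $\Omega$ is bounded and $\nabla\eta\ne0$ on $\partial\Omega$, the divergence theorem turns it into $\int_{\partial\Omega}\rho\|\nabla\eta\|$. The second term is the benefit of holes in the interior.

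Let $m_1$ be the largest eigenvalue of $M$. Then

$$\tfrac13(m_1)_+\le\nu(M)\le(m_1)_+ .$$

The upper bound holds because $\|v\|\le1$. The lower bound comes from *stripes*: parallel hyperplanes at spacing 2, orthogonal to a top eigenvector.

### 5.3 Optimal Patterns in the Plane

**Theorem 5.3.** *Let $d=2$, and let the symmetric matrix $M$ have eigenvalues $m_1\ge m_2$. Then $\nu(M)$ and a pattern attaining it are as follows.*

| Eigenvalues | $\nu(M)$ | Pattern |
|---|---|---|
| $m_1\le0$ | $0$ | the whole plane |
| $m_1>0$ and $m_1\ge2m_2$ | $m_1/3$ | stripes |
| $0<m_1<2m_2$ | $\dfrac{4m_2^2+2m_1m_2-m_1^2}{6(3m_2-m_1)}$ | a lattice of points |

*In the last case, use the eigenvectors as axes. The lattice is generated by the edges of the triangle with vertices $(-1,0)$ and $(\cos\theta,\pm\sin\theta)$, where $\cos\theta=m_2/(3m_2-m_1)$.*

The lattice is regular hexagonal when $m_1=m_2$. Its columns of points merge into lines as $m_1/m_2$ rises to 2. Together with Theorem 5.2, this gives the planar second-order gap as an explicit integral.

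## 6. Conclusions and Future Directions

Under small budgets, the order of the loss from ignoring the response depends on the cost norm. Euclidean norms are the only ones for which it is always $O(B^2)$.

Our benchmark allows every closed acceptance set, and the patterns we use are not monotone. Since $\mathrm{Gain}(h)\le LB\,\mathbb P(\Delta(X)\ne X)$, a class of models that moves only an $O(B)$ fraction of the agents cannot obtain the linear gain. We have not determined the exact value of $\mu$ for the $\ell_1$ cost, or of $\nu$ for general $M$ when $d\ge3$.

## Appendix A. Proof of Results

We use a standard fact about distance functions throughout.

**Lemma A.1.** *Let $A$ be closed and nonempty. For almost every $x\notin A$, every nearest point $x+r(x)u$ satisfies $(u,-\nabla r(x))\in\Pi$. The set $\{r=B\}$ is null for each $B>0$.*

*Proof.* The function $r$ is 1-Lipschitz, so it is differentiable almost everywhere, with $\|\nabla r\|_*\le1$. For $0\le t\le r(x)$ we have $r(x+tu)=r(x)-t$, which gives $-\nabla r\cdot u=1$. The last claim follows because the gradient of a Lipschitz function vanishes almost everywhere on each level set. ∎

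### A.1 Proof of Proposition 3.1

The agents accepted after responding are those who start in $A^B$. Hence

$$\mathrm{Err}_{\mathcal D(h)}(h)=\int_{A^B}(1-\eta\circ\Delta)\rho+\int_{(A^B)^c}\eta\rho=\mathrm{Err}^*+\mathrm{Pen}(h)-\mathrm{Gain}(h).$$

Under $h_S^*$, every moving agent lands where $\eta=1/2$, and so starts where $0<1/2-\eta\le LB$. This gives $\mathrm{Pen}(h_S^*)=2\,\mathrm{Gain}(h_S^*)\le2C_0L^2B^2$.

It remains to show that the risk of any pair $(A,\Delta)$ can be matched in the limit under any tie-breaking rule. We may assume $A\neq\emptyset$. Let $\mathcal N$ be a maximal $\varepsilon^2$-separated subset of $A$. Let $A_\varepsilon$ be the union of the closed balls with centers $a\in\mathcal N$ and radii $\varepsilon\eta(a)$. This set is closed, and its distance function lies between $r-\varepsilon$ and $r+\varepsilon^2$. Each agent with $r(x)\ne B$ therefore receives the same final decision under $A_\varepsilon$ and $A$ once $\varepsilon$ is small.

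Consider an agent with $r(x)<B$. If $x\in A_\varepsilon$, it stays, and $r(x)\le\varepsilon$ gives $\eta(x)\ge\eta(\Delta(x))-L\varepsilon$.

Otherwise it moves into a ball whose center $a$ minimizes $\|x-a\|-\varepsilon\eta(a)$. Choose $a'\in\mathcal N$ within $\varepsilon^2$ of $\Delta(x)$. Then

$$r(x)-\varepsilon\eta(a)\le\|x-a'\|-\varepsilon\eta(a')\le r(x)+\varepsilon^2-\varepsilon\eta(a'),$$

so $\eta(a)\ge\eta(a')-\varepsilon$.

In both cases the final qualification probability is at least $\eta(\Delta(x))-O(\varepsilon)$. By Lemma A.1 and Fatou's lemma, the upper limit of the induced risks of $A_\varepsilon$ is at most the risk of $(A,\Delta)$. Thus the infimum of the induced risk is $\mathrm{Err}^*-W(B)$ under every rule. ∎

### A.2 A Localization Lemma

Let $q$ be a homogeneous polynomial of degree $m\in\{1,2\}$. Write $\|q\|_\infty$ for its maximum absolute value on the unit ball, and put $\Lambda(q):=\sup_{\text{patterns}}\langle q(v)\rangle$. Then $|\Lambda(q)-\Lambda(q')|\le\|q-q'\|_\infty$.

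By Assumption 2.2, the set $\{\eta=1/2,\ \rho>0\}$ is null. Absolute continuity therefore gives, for every integrable $\psi$ that vanishes on $\{\rho=0\}$,

$$\mathrm{Pen}(h)\to0\quad\Longrightarrow\quad\int_{A^B\triangle\Omega}|\psi|\to0. \tag{2}$$

**Lemma A.2.** *Let $x\mapsto q_x$ be an integrable field of homogeneous polynomials of degree $m$ that vanishes on $\{\rho=0\}$. Put $I(h):=\int q_x(v(x)/B)\,dx$ and $I^*:=\int_\Omega\Lambda(q_x)\,dx$. As $B\to0$:*

*(a) If $\mathrm{Pen}(h_B)\to0$, then $\limsup I(h_B)\le I^*$, for any responses.*

*(b) For each $\gamma>0$, there are classifiers $h_B$ and responses with $\mathrm{Pen}(h_B)=O(B^4)$ and $\liminf I(h_B)\ge I^*-\gamma$.*

*Proof.* Approximate $q_x\mathbf 1_\Omega$ in $L^1$ by a step field $\sum_jq_j\mathbf 1_{Q_j}$. Here the $Q_j$ are finitely many disjoint closed cubes in the open set $\Omega\cap\{\rho>0\}$. Both $I^*$ and the part of $I(h)$ over $\Omega$ change by at most the approximation error. The part of $I(h)$ outside $\Omega$ tends to zero by (2), because $v=0$ off $A^B$. So it suffices to prove both claims for the step field.

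*(a)* Fix one cube $Q$ with polynomial $q$, and fix $\varepsilon\in(0,1)$. By (2), the volume $|Q\setminus A^B|$ tends to zero. Put

$$E:=\{r\ge(1+\varepsilon)B\},\qquad A':=\big((A\cup E)\cap Q\big)\cup\partial Q .$$

Every point of $Q$ is within $(1+\varepsilon)B$ of $A'$, since a segment that leaves $Q$ crosses $\partial Q$. Repeating $A'$ periodically and dividing lengths by $(1+\varepsilon)B$ therefore gives a pattern.

Call $x\in Q$ *undisturbed* if $x\in A^B$ and its distance to $E\cup\partial Q$ exceeds $B$. For such $x$, the point $\Delta(x)$ is still nearest in the periodic set, and we select it.

Every other point of $Q$ lies outside $A^B$, or within $2B$ of $\partial Q$, or within $B$ of a point $e\in E\cap Q$ with $\mathrm{dist}(e,\partial Q)>B$. The open ball of radius $\varepsilon B$ around such a point $e$ lies in $Q\setminus A^B$. Take a maximal $2\varepsilon B$-separated family of these points. Their balls of radius $\varepsilon B$ are disjoint, and their balls of radius $3B$ cover all points of the third kind. The disturbed points thus have volume at most

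$$\big(1+(3/\varepsilon)^d\big)|Q\setminus A^B|+O(B)=o(1).$$

Hence $\int_Qq(v/B)\le(1+\varepsilon)^m\Lambda(q)|Q|+o(1)$. Sum over the cubes and let $\varepsilon\to0$.

*(b)* Let $A_0:=\{x:\mathrm{dist}(x,\Omega^c)\ge B\}$. Then $A_0^B\subset\{\eta\ge1/2\}$.

Suppose $\eta(x)\ge1/2+2KB^2$. Choose a unit vector $u$ with $\nabla\eta(x)\cdot u=\|\nabla\eta(x)\|_*$. Every $y$ in the open ball of radius $B$ around $x+Bu$ satisfies $\nabla\eta(x)\cdot(y-x)\ge0$ and $\|y-x\|<2B$. Taylor's theorem gives $\eta(y)>1/2$. Thus $x+Bu\in A_0$ and $x\in A_0^B$. By Assumption 2.2, the penalty of $A_0$ is at most $8C_0K^2B^4$.

For small $B$, all the cubes lie in $A_0$. Choose a nearly optimal pattern $(P_j,v_j)$ for each $q_j$. Form $A$ from $A_0$ by replacing the interior of $Q_j$ with its intersection with $BP_j$. The boundaries of the cubes remain accepted, so $A^B=A_0^B$ and the penalty is unchanged.

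At points of $Q_j$ farther than $B$ from $\partial Q_j$, we may take $v(x)=Bv_j(x/B)$. By periodicity, $\int_{Q_j}q_j(v/B)\to|Q_j|\langle q_j(v_j)\rangle$. This proves (b). ∎

### A.3 Proof of Theorem 3.2

By Taylor's theorem,

$$\Big|\mathrm{Gain}(h)-\int\rho\,\nabla\eta\cdot v\Big|\le\tfrac K2B^2. \tag{3}$$

Choose classifiers and responses that come within $B^3$ of $W(B)$. Since $\mathrm{Gain}\le LB$ and $W(B)\ge-\mathrm{Gain}(h_S^*)$, their penalties tend to zero.

Apply Lemma A.2 to $q_x(w)=\rho(x)\nabla\eta(x)\cdot w$. Part (a) bounds the upper limit of $W(B)/B$ by $\int_\Omega\mu(\nabla\eta)\rho$. Part (b) gives the matching lower limit. Proposition 3.1 completes the proof. ∎

### A.4 Proof of Theorem 3.3

The objective defining $\sigma(\xi)$ is continuous and coercive in $z$, so it has a minimizer. Fix one and put $F(u,n):=\xi\cdot u-n\cdot z$. This function is odd, and $|F|\le\sigma(\xi)$ on $\Pi$.

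For a pattern, write $v=ru$ and $n=-\nabla r$ off the acceptance set. The function $r^2/2$ is periodic and Lipschitz, so $\langle rn\rangle=0$. By Lemma A.1,

$$\langle\xi\cdot v\rangle=\langle rF(u,n)\rangle\le\sigma(\xi), \tag{4}$$

where $rF$ is taken to be zero on the acceptance set. ∎

### A.5 Proof of Theorem 3.4

Keep $z$ and $F$ from A.4, and assume $\sigma:=\sigma(\xi)>0$.

**Step 1: a simplex.** The origin lies in the convex hull of the normals $n$ of the pairs with $F=\sigma$. Otherwise some $w$ would satisfy $n\cdot w>0$ on all these pairs. By compactness of $\Pi$, replacing $z$ with $z+tw$ for small $t>0$ would then lower the maximum of $F$.

Take a smallest family $(u_0,n_0),\dots,(u_k,n_k)$ of such pairs whose normals have the origin in their convex hull. By minimality, all the coefficients are positive and the normals are affinely independent. Hence $k\ge1$, and $n_1,\dots,n_k$ are linearly independent.

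Choose linear coordinates whose first $k$ entries are $n_1\cdot x,\dots,n_k\cdot x$. In these coordinates,

$$S_s:=\{x:n_i\cdot x\ge-s\text{ for }0\le i\le k\}$$

is the product of $\mathbb R^{d-k}$ with a bounded $k$-simplex dilated by $s$.

Put $R:=4k$. We work on the torus $\mathbb R^d/T\mathbb Z^d$. Here $T$ is an even integer so large that the simplex of $S_{R+1}$ is disjoint from its translates by $T\mathbb Z^k\setminus\{0\}$. Let $\lambda$ be the multiple of Lebesgue measure with $\lambda(S_R)=1$. Then $\lambda(S_s)=(s/R)^k$ for $0\le s\le R+1$.

**Step 2: most nearby agents approach a facet.** Let $t(y):=\mathrm{dist}(y,S_R)$. For each $i$, consider the prism of points $y=y_0-tu_i$, where $0<t<1$ and $y_0$ is in the relative interior of the $i$th facet of $S_R$.

At such a point, $-n_i\cdot y=R+t$, while $-n_j\cdot y<R+t$ for $j\ne i$. So the prisms are disjoint, $t(y)=t$, and $-\nabla t(y)=n_i$. We select the direction $u_i$ there, which gives $F=\sigma$. Elsewhere we select any nearest point, measurably.

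On the union of the prisms, the variable $t$ has constant $\lambda$-density

$$\frac{d}{ds}\lambda(S_s)\Big|_{s=R}=\frac kR=\frac14$$

on $(0,1)$. The set $\{0<t<1\}$ lies in $S_{R+1}\setminus S_R$. Its part outside the prisms therefore has measure at most

$$\Big(1+\frac1{4k}\Big)^k-1-\frac14\le e^{1/4}-\frac54 .$$

**Step 3: a random pattern.** Accept the translates of $S_R$ by the points of a Poisson process of intensity $\lambda$. Also accept the stripes $\{n_1\cdot x\in\theta+2\mathbb Z\}$, with $\theta$ independent and uniform on $[0,2]$. The stripes are within distance 1 of every point, and agents approach them along $\pm u_1$.

Fix $x$. Its distance to the stripes is uniform on $[0,1]$, and the sign of its direction is independent and uniform. Since $F$ is odd, moves to the stripes contribute zero to $\mathbb E[rF]$ at $x$. Ties at positive distance between different translates, or between a translate and the stripes, have probability zero by Lemma A.1.

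For $0<t<1$, the number of translates within distance $t$ of $x$ is Poisson with some mean $a(t)\in[1,e^{1/4}]$. We now use the Mecke formula (Last and Penrose, 2017): the expected sum over the points of a Poisson process is obtained by adding one point to the process and integrating over its position. An added translate at distance $t$ is the nearest piece with probability $(1-t)e^{-a(t)}$. Hence

$$\mathbb E[rF]=\int_{\{0<t<1\}}t(1-t)e^{-a(t)}F\,d\lambda\ \ge\ \sigma\left[\frac{\exp(-e^{1/4})}{24}-\frac{e^{1/4}-5/4}{4e}\right].$$

On the prisms we used $\int_0^1t(1-t)\,dt=1/6$. Elsewhere we used $t(1-t)\le1/4$ and $F\ge-\sigma$.

The bracket exceeds $0.01153-0.00313>1/120$. By Fubini's theorem, some realization has $\langle rF\rangle\ge\sigma/120$. The identity in (4) completes the proof. ∎

### A.6 Proof of Proposition 3.5

For $\ell_1$ and fixed $n$, the admissible vectors $u$ form a face of the unit ball. So we may take $u=\pm e_i$, which gives

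$$\sigma(\xi)=\min_z\max_i\Big(|\xi_i-z_i|+\sum_{j\ne i}|z_j|\Big).$$

The terms for $i=1,2$ sum to at least $|\xi_1|+|\xi_2|$. The choice $z=\tfrac12\mathrm{sign}(\xi_1)(|\xi_1|-|\xi_2|)e_1$ attains the resulting bound.

For $\ell_\infty$ we may likewise take $n=\pm e_i$, which gives

$$\sigma(\xi)=\min_z\max_i\Big(|\xi_i-z_i|+\sum_{j\ne i}|\xi_j|\Big).$$

The minimum is attained at $z=\xi$.

Finally, take the $\ell_\infty$ pattern $\mathbb R\times(2\mathbb Z)^{d-1}$. We may select nearest points with $e_1\cdot v=r$. The distance $r$ is the maximum of $d-1$ independent uniform variables on $[0,1]$, so its mean is $1-1/d$. ∎

### A.7 Proof of Proposition 4.1

We have $\xi\in\mathcal E$ exactly when some $z$ satisfies

$$\xi\cdot u=n\cdot z\quad\text{for all }(u,n)\in\Pi. \tag{5}$$

Every unit vector occurs as a $u$, and every dual unit vector occurs as an $n$. So $\mathcal E$ is a subspace, and $\xi\mapsto z$ is well defined, linear and injective on it.

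The subgradients of $\frac12\|\cdot\|^2$ at $x\ne0$ are the vectors $\|x\|n$ with $(x/\|x\|,n)\in\Pi$. Thus (5) says that this function has two-sided derivative $\xi\cdot x$ along $z$ at every $x$. Integrating gives $\|x+tz\|^2=\|x\|^2+2t\,\xi\cdot x+t^2\xi\cdot z$. Setting $x=0$ shows that $\xi\cdot z=\|z\|^2$, which proves (1). Differentiating (1) gives the converse.

If $\mathcal E=\mathbb R^d$, then $z$ ranges over $\mathbb R^d$. Adding (1) for $t=\pm1$ gives the parallelogram law, so the norm is Euclidean (Jordan and von Neumann, 1935). Conversely, if $\|x\|^2=x^\top Gx$, then $z=G^{-1}\xi$ satisfies (1).

For $\ell_p$, the subspace $\mathcal E$ is invariant under permutations and sign changes of the coordinates. It is therefore $\{0\}$ or $\mathbb R^d$, and the latter is excluded when $p\ne2$ and $d\ge2$. ∎

### A.8 Proof of Theorem 4.2

If the condition fails, Theorems 3.2 and 3.4 show that $\mathrm{Diff}(B)/B$ has a positive limit.

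Suppose it holds. Extend $\xi\mapsto z$ to a linear map $Z$ on $\mathbb R^d$. For any classifier, put

$$\varphi:=\tfrac12\min\{r,B\}^2,\qquad\chi:=\min\{1,(\eta-\tfrac12)_+/B\}.$$

By Lemma A.1 and (5), we have $\nabla\eta\cdot v=-(Z\nabla\eta)\cdot\nabla\varphi$ almost everywhere on $\{\chi\rho>0\}$. The field $\chi\rho Z\nabla\eta$ is in $W^{1,1}$, and $\varphi$ is bounded and Lipschitz. Integration by parts gives

$$\int\chi\rho\,\nabla\eta\cdot v=\int\varphi\,\mathrm{div}(\chi\rho Z\nabla\eta)\le\frac{B^2}2\int|\mathrm{div}(\chi\rho Z\nabla\eta)| .$$

The last integral is bounded uniformly in $B$. Indeed, $\nabla\chi=O(1/B)$ and it vanishes outside a set of probability at most $C_0B$. Assumption 2.1 controls the other terms.

Next consider the function

$$(1-\chi)\nabla\eta\cdot v-|2\eta-1|\mathbf 1_{A^B\setminus\Omega}.$$

It vanishes off $A^B$ and where $\eta\ge1/2+B$. It is nonpositive where $\eta\le1/2-LB$. On the remaining set, which has probability $O(B)$, it is at most $LB$. So its integral against $\rho$ is at most $O(B^2)$.

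With (3), these estimates give $W(B)\le O(B^2)$. Proposition 3.1 then gives $\mathrm{Diff}(B)=O(B^2)$.

For a Euclidean norm the condition always holds. For any other norm, choose $\xi\notin\mathcal E$. Gaussian features with $\eta(x)=1/(1+e^{-\xi\cdot x})$ violate the condition. ∎

### A.9 Proof of Proposition 4.3

Let $V:=\{0<r\le B\}$ and $p:=\mathbb P(X\in V)$. By Proposition 3.1,

$$\gamma B+\mathrm{Pen}(h)\le\mathrm{Gain}(h)\le LBp .$$

So $p\ge\gamma/L$ and $\mathrm{Pen}(h)\le LB$. By Assumption 2.2,

$$\int_V|2\eta-1|\rho\ge2\int_0^\infty(p-C_0t)_+\,dt=\frac{p^2}{C_0}.$$

The part of this integral over $V\setminus\Omega$ is at most $\mathrm{Pen}(h)$. The part over $V\cap\Omega$ is at most $\mathrm{Err}_{\mathcal D_S}(h)-\mathrm{Err}^*$, because $h$ rejects $V$. ∎

### A.10 Proofs of Theorems 5.1 and 5.2

For $\ell_2$, every pair in $\Pi$ has $u=n$. Hence $v=-\nabla\varphi$ almost everywhere, with $\varphi$ as in A.8. Since $\rho\nabla\eta\in W^{1,1}$,

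$$\int f=0,\qquad\int\rho\,\nabla\eta\cdot v=\int\varphi f .$$

We have $|\varphi-B^2/4|\le B^2/4$, so (3) gives the stated bound on $|\mathrm{Gain}(h)|$. Proposition 3.1 gives $\mathrm{Diff}(B)\le2\sup\mathrm{Gain}$. This proves Theorem 5.1.

Now expand $\eta$ to second order. The Hessian is bounded and continuous, so by dominated convergence the integrated remainder is $o(B^2)$, uniformly in $h$. Also, $\varphi-B^2/2$ equals $(\|v\|^2-B^2)/2$ on $A^B$ and vanishes elsewhere. Therefore

$$\frac{\mathrm{Gain}(h)}{B^2}=-\frac12\int_{A^B}f+\frac12\int(v/B)^\top M(v/B)+o(1). \tag{6}$$

Both $f$ and $M$ are integrable. They vanish on $\{\rho=0\}$, because $\nabla\rho=0$ there.

For $h_S^*$ we have $v=0$ on $\Omega$ and $\mathrm{Pen}(h_S^*)\to0$. So (2) and (6) give

$$\frac{\mathrm{Gain}(h_S^*)}{B^2}\to-\frac12\int_\Omega f .$$

As in A.3, classifiers within $B^3$ of $W(B)$ have vanishing penalties. Apply (2), (6) and both parts of Lemma A.2 with $q_x(w)=w^\top M(x)w$. This gives

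$$\frac{W(B)}{B^2}\to-\frac12\int_\Omega f+\frac12\int_\Omega\nu(M).$$

Adding the two limits proves Theorem 5.2. ∎

### A.11 Proof of Theorem 5.3

The case $m_1\le0$ is immediate. When $m_1>0$, stripes attain $m_1/3$. The case $m_2<0<m_1$ then follows from the case $m_2=0$, because $\nu$ is monotone in $M$. So assume $m_1>0$ and $m_2\ge0$.

Identify the plane with $\mathbb C$ using the eigenvectors as axes. Then

$$q(v):=v^\top Mv=\tfrac{m_1+m_2}2|v|^2+\tfrac{m_1-m_2}2\,\mathrm{Re}\,v^2 .$$

**Step 1: reduction to one triangle.** Any pattern contains a periodic, locally finite, $\varepsilon$-dense subset, whose covering radius is at most $1+\varepsilon$. Nearest points in the pattern are unique almost everywhere, so the displacements converge almost everywhere as $\varepsilon\to0$. After rescaling, it suffices to bound $\langle q(v)\rangle$ for locally finite patterns.

Take a periodic Delaunay triangulation of such a pattern. Its circumradii are at most 1. The Voronoi cell of a site $a$ is a union of triangles $(a,o,o')$, where $o$ and $o'$ are the circumcenters of consecutive Delaunay triangles around $a$. The midpoint $c$ of their common edge is collinear with $o$ and $o'$. The integral of $q(a-x)$ over $(a,o,o')$ is thus the sum of the signed integrals over $(a,o,c)$ and $(a,c,o')$. We regroup these pieces by Delaunay triangle.

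Let $T$ be a Delaunay triangle with vertices $p_1,p_2,p_3$, translated so that its circumcenter is $0$. Let $w_1,w_2,w_3$ be the barycentric coordinates of $0$, which may be negative. Below, $\{i,j,k\}=\{1,2,3\}$.

The edge $p_ip_j$ contributes two pieces, each of signed area $w_k|T|/2$. The displacements on the first piece, together with the negatives of those on the second, fill the triangle $(0,p_i,-p_j)$. Since $q$ is even, $\langle q(v)\rangle$ is the area-weighted average of the numbers

$$J(T):=\sum_kw_k\cdot\big(\text{mean of }q\text{ over the triangle }(0,p_i,-p_j)\big).$$

The value $J(T)$ scales with the square of the circumradius. So it suffices to prove the claimed nonnegative bound when $|p_1|=|p_2|=|p_3|=1$.

**Step 2: evaluating $J$.** Put $s:=p_1+p_2+p_3$, $t:=|s|$ and $b:=p_1p_2+p_2p_3+p_3p_1$. Over the triangle $(0,p_i,-p_j)$, the means of $|v|^2$ and $v^2$ are

$$\frac{2-\mathrm{Re}(p_i\bar p_j)}6=\frac{6-|s-p_k|^2}{12},\qquad\frac{p_i^2+p_j^2-p_ip_j}6=\frac{(s-p_k)^2-3p_ip_j}6 .$$

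We have $\sum_kw_kp_k=0$. Hence $\sum_kw_kp_ip_j=p_1p_2p_3\sum_kw_k\bar p_k=0$. Averaging the identity $b=p_ip_j+p_k(s-p_k)$ then gives $\sum_kw_kp_k^2=-b$. The two weighted means are therefore $(5-t^2)/12$ and $(s^2-b)/6$. This yields

$$J(T)=\frac{(m_1+m_2)(5-t^2)+2(m_1-m_2)\,\mathrm{Re}(s^2-b)}{24}.$$

**Step 3: optimizing.** Suppose $t\ge1$. Since $2(s^2-b)=s^2+\sum_kp_k^2$, we have $2|s^2-b|\le t^2+3$. Thus

$$J(T)\le\frac{8m_1+2m_2(1-t^2)}{24}\le\frac{m_1}3 .$$

Suppose $t\le1$. Since $b=p_1p_2p_3\bar s$, we have $|s^2-b|\le t^2+t$. Thus

$$J(T)\le g(t):=\frac{5(m_1+m_2)+2(m_1-m_2)t-(3m_2-m_1)t^2}{24}.$$

As $g(1)=m_1/3$, both cases give $\nu(M)\le\max_{[0,1]}g$.

If $m_1\ge2m_2$, the affine function $g'$ is nonnegative at $0$ and at $1$. The maximum is then $m_1/3$, which stripes attain.

If $m_1<2m_2$, the maximum is at $t^*=(m_1-m_2)/(3m_2-m_1)\in[0,1)$, and $g(t^*)$ is the stated value. Take $p_1=-1$ and $p_{2},p_3=e^{\pm i\theta}$, with

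$$\cos\theta=\frac{1+t^*}2=\frac{m_2}{3m_2-m_1}.$$

Then $s=t^*$ and $b=-t^*$, so $J(T)=g(t^*)$. This triangle is acute. The lattice generated by its edges therefore has the translates of $\pm T$ as its Delaunay triangles, and its covering radius is 1. It is a pattern that attains the bound. ∎
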